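# The groups that admit continuous functionals of location and scatter

Claude

*Autonomous unpublished manuscript*

**Abstract:** For an arbitrary group $G$ of nonsingular $d\times d$ matrices, it is determined whether there is a location functional, defined and weakly continuous at all laws on $\mathbb R^d$, which is equivariant under $G$ and translations. One exists if and only if a subgroup of finite index splits $\mathbb R^d$ into invariant blocks on which it acts by dilations. The same condition governs nondegenerate scatter functionals, and continuous estimators that withstand a single outlier. When it holds, every breakdown point below $1/2$ can be reached. When it fails, as it does if $G$ contains one shear, every continuous equivariant location estimator has a component equal to the sample mean for all samples on a fixed line. Given scale equivariance, the coordinatewise median, the spatial median and their blockwise combinations have all the smooth symmetry, linear or not, that is compatible with continuity and robustness.

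## 1. Introduction

Borel probability measures on $\mathbb R^d$ are called *laws* and are given the weak topology. The point mass at $x$ is $\delta_x$, a prime denotes transposition, and $\mathcal N_d$ is the cone of nonnegative definite symmetric $d\times d$ matrices. A sample $X=(x_1,\dots,x_n)$ is viewed as a $d\times n$ matrix, with mean vector $\overline X$. Throughout, $G$ is any subgroup of $GL_d(\mathbb R)$. It need not be closed or connected.

**Definitions.** A *$G$-equivariant location functional* is a map $\mu$ from the set of all laws into $\mathbb R^d$, and a *$G$-equivariant scatter functional* is a map $\Sigma$ from that set into $\mathcal N_d$, such that $\mu(\delta_0)=0$, $\Sigma(\delta_0)=0$, and
$$\mu(P\circ f^{-1})=A\mu(P)+v,\qquad \Sigma(P\circ f^{-1})=A\Sigma(P)A'$$
whenever $f(x)=Ax+v$ with $A\in G$ and $v\in\mathbb R^d$. (The conditions at $\delta_0$ are automatic if $2I\in G$.) An *estimator* for sample size $n$ is such a map defined only on empirical measures of $n$ points. It will be written as a symmetric function of $X$.

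A functional *resists a fraction $\alpha$* if it is bounded on $\{P: P(B)\ge1-\alpha\}$ for each bounded Borel set $B$. A location estimator *resists one outlier* if $\sup_x|\mu(x,0,\dots,0)|<\infty$. A scatter functional is *nondegenerate* if $c'\Sigma(P)c>0$ whenever $P$ is a normal law, possibly singular, under which $c'x$ has positive variance.

Weak continuity is the basic qualitative form of robustness (Hampel [9]). For $d=1$ it is compatible with full affine equivariance, as trimmed means and the extended $t$ functionals of [6] show. For $d\ge2$ and $G=GL_d(\mathbb R)$, Dudley [5, Theorems 4 and 5] proved that no location functional and no nonzero scatter functional is weakly continuous at all laws. The location part rests on a lemma of Obenchain [13]. Related facts on scatter are due to Davies [2, p. 1879] and Virta [15]. Affinely equivariant M-functionals have accordingly been studied on dense open sets of laws [5, 6, 7].

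The other way out is to keep all laws and give up some equivariance. This paper finds exactly how much must be given up.

**Definitions.** A group $D$ of linear automorphisms of a finite-dimensional real vector space is a *dilation group* if

(D1) for each $g\in D$, all eigenvalues of $g$ have the same modulus $\chi(g)$, and

(D2) the set $\{g\in D: 1/2\le\chi(g)\le2\}$ is bounded.

Here $\chi$ is a homomorphism, being a power of $|\det|$. Call $G$ *tame* if there are a subgroup $G_0$ of finite index and a decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_m$ into $G_0$-invariant subspaces such that $G_0$ acts on each $V_i$ as a dilation group.

**Theorem 1.** *For any subgroup $G$ of $GL_d(\mathbb R)$, the following are equivalent.*

(a) *$G$ is tame.*

(b) *There is a weakly continuous $G$-equivariant location functional.*

(c) *There is a weakly continuous, nondegenerate $G$-equivariant scatter functional.*

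(d) *For some $n$, there is a continuous $G$-equivariant location estimator that resists one outlier.*

(e) *For every $\alpha\in(0,1/2)$ there are functionals as in* (b) *and* (c) *that resist a fraction $\alpha$.*

Davies and Gather [3] derived upper bounds for breakdown points from the group, without assuming continuity. With continuity, Theorem 1 leaves only two possibilities. For a tame group, (e) gives for each $n$ a continuous estimator whose replacement breakdown point [4] is $\lfloor(n+1)/2\rfloor/n$ at every sample. This is the most that translation equivariance allows [12]. For any other group, every continuous estimator is broken down at some samples by one observation. The reason is the following.

**Definition.** $G$ is *rigid* if both of these statements hold.

(i) There are vectors $v,c$ with $c'v=1$ such that for every $n$ and every continuous $G$-equivariant location estimator $\mu$,
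$$c'\mu(t_1v,\dots,t_nv)=(t_1+\dots+t_n)/n\qquad\text{for all }t\in\mathbb R^n.$$

(ii) There are vectors $v,c$ with $c'v=1$ such that for every $n$ and every continuous $G$-equivariant scatter estimator $\Sigma$, the function $c'\Sigma(t_1v,\dots,t_nv)c$ is a polynomial in $t$ of degree less than $d(d+1)/2$.

**Theorem 2.** *Every subgroup of $GL_d(\mathbb R)$ is either tame or rigid, and not both.*

**Examples.** The similarity group and the group of diagonal matrices are tame. So is $\{t^E:t>0\}$ if the eigenvalues of $E$ have positive real parts, as in the normalization of operator-stable laws. This is true even if $E$ is not diagonalizable.

A group containing a unipotent matrix other than $I$ is not tame, since the powers of that matrix which lie in $G_0$ violate (D2). In particular, equivariance under the single map $(x,y)\mapsto(x,y+x)$, which adds a covariate to a response, already rules out (b) through (e). The triangular groups, the symplectic groups and $SL_d(\mathbb Z)$, for $d\ge2$, are rigid for the same reason.

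A cocompact lattice in $SL_2(\mathbb R)$ has no nontrivial unipotent elements. It is rigid all the same, because its subgroups of finite index are irreducible and violate (D1).

Let $J=2\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. The group generated by $J$ and $3I$ is discrete and abelian, and all its cyclic subgroups are tame. But $J^a3^b$ can have $\chi$ near 1 with $a$ arbitrarily large, even within a subgroup of finite index. So this group is rigid.

The proofs in [5] use the density of $GL_d(\mathbb R)$ in the space of all matrices to get equivariance under singular maps. A group such as $SL_d(\mathbb Z)$ has no singular matrices in its closure. Here singular maps will be produced by rescaling the sample in a way adapted to several group elements at once (Sections 3 and 4). Stronger conclusions for scale equivariant estimators are given in Section 5.

## 2. Functionals for tame groups

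A dilation group need not consist of similarities for any norm, but it does for a suitable translation invariant metric. Such gauges are familiar for one-parameter dilations of homogeneous groups, e.g. [11].

**Lemma 3.** *Let $D$ be a dilation group on a Euclidean space $V$. There is a continuous, even, subadditive function $N$ on $V$ such that $N(0)=0$, $N(x)\ge\min(|x|,1)$, $N(x)\to\infty$ as $|x|\to\infty$, and*
$$N(gx)=\chi(g)^{1/2}N(x),\qquad g\in D,\ x\in V.$$

*Proof.* If $\chi\equiv1$, then $D$ is bounded and we can take $N(x):=\sup_{g\in D}|gx|$. Otherwise choose $t\in D$ with $s:=\chi(t)<1$.

Any subset of $D$ on which $\chi$ is bounded away from $0$ and $\infty$ is covered by finitely many translates of the set in (D2), so it is bounded. If $\chi(g)\le1$, write $g=t^ja$ with $j\ge0$ and $s<\chi(a)\le1$. Since $t$ has spectral radius $s$, we have $\|t^j\|=O(s^{j/2})$. It follows that for each $M\ge1$ there is a $C_M$ with $\|g\|\le C_M\chi(g)^{1/2}$ whenever $\chi(g)\le M$. Let
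$$N(x):=\sup_{g\in D}\chi(g)^{-1/2}\min(|gx|,1).$$
Then $N(x)\le\max(C_M|x|,M^{-1/2})$ for every $M\ge1$. So $N$ is finite and $N(x)\to0$ as $x\to0$. It is even and subadditive, hence continuous. Taking $g=I$ gives the lower bound. Taking $g=t^j$ gives $\liminf_{|x|\to\infty}N(x)\ge s^{-j/2}$ for all $j$. The homogeneity follows by a change of variable in the supremum. $\square$

The next construction starts from the radius of a ball containing more than half the mass, as does Rousseeuw's minimum volume method [14]. Both the quantile and the choice of center are then averaged, to get continuity.

**Proposition 4.** *If $G$ is tame, then Theorem* 1(e) *holds.*

*Proof.* First consider one dilation group $D$ on a space $V$, with $N$ as in Lemma 3. For a law $P$ on $V$ let
$$q_s(x;P):=\inf\{u:P(\{y:N(y-x)\le u\})\ge s\},\qquad r(x;P):=\frac1{\frac12-\alpha}\int_{1/2}^{1-\alpha}q_s(x;P)\,ds.$$
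By subadditivity, and since two sets of probability greater than $1/2$ must meet,
$$|r(x;P)-r(y;P)|\le N(x-y)\le r(x;P)+r(y;P).\tag{1}$$
Thus $r(\cdot;P)$ is continuous, tends to $\infty$ at infinity, and attains its minimum $r_*(P)$. Let $C(P):=\{x:r(x;P)\le2r_*(P)\}$. By (1), for any $x_0$,
$$C(P)\subset\{x:N(x-x_0)\le3r(x_0;P)\}.\tag{2}$$

If $r_*(P)>0$, let $Q(P)$ be the law on $V$ with Lebesgue density proportional to $(2r_*(P)-r(x;P))^+$. If $r_*(P)=0$, then $C(P)$ is a single point, which is an atom of $P$ of mass at least $1-\alpha$. In that case let $Q(P)$ be the point mass there. In both cases $Q(P)$ is concentrated on $C(P)$, and $Q(\delta_0)=\delta_0$.

For $f(x)=gx+v$ with $g\in D$ we have $r(f(x);P\circ f^{-1})=\chi(g)^{1/2}r(x;P)$. Hence $Q(P\circ f^{-1})=Q(P)\circ f^{-1}$, and the mean and covariance of $Q(P)$ are $D$-equivariant. They resist a fraction $\alpha$ by (2), because $P(B)\ge1-\alpha$ implies $r(0;P)\le\sup_BN$.

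Now let $P_k\to P$ weakly. For fixed $x$, we have $q_s(x;P_k)\to q_s(x;P)$ for all but countably many $s$. By tightness these quantiles are uniformly bounded for $s\le1-\alpha$. So $r(x;P_k)\to r(x;P)$, and by (1) the convergence is uniform on compact sets. Let $x_0$ minimize $r(\cdot;P)$. By (2), the sets $C(P_k)$ and $C(P)$ lie in one compact set, so $r_*(P_k)\to r_*(P)$. If $r_*(P)>0$, the densities of $Q(P_k)$ converge uniformly to that of $Q(P)$. If $r_*(P)=0$, then (2) shows that $C(P_k)$ shrinks to $x_0$. In either case the means and covariances converge.

Next let $G_0$ and $V_1,\dots,V_m$ be as in the definition of tameness. Let $\pi_i$ be the projection onto $V_i$ along the other summands. Apply the construction on each $V_i$ to $P\circ\pi_i^{-1}$, getting laws $Q_i$. Let $\mu_0(P)$ and $\Sigma_0(P)$ be the mean and covariance of the product of the $Q_i$. These functionals are $G_0$-equivariant and weakly continuous, and they resist a fraction $\alpha$.

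If $P$ is normal and $c'x$ has positive variance, then so does $c'\pi_ix$ for some $i$. Then $P\circ\pi_i^{-1}$ has no atoms, so $Q_i$ has a density on $V_i$. Also, $c$ is not orthogonal to $V_i$. Thus $c'\Sigma_0(P)c>0$, and $\Sigma_0$ is nondegenerate.

Finally, let $G_0g_1,\dots,G_0g_l$ be the right cosets of $G_0$ in $G$, and put
$$\mu(P):=\frac1l\sum_{j=1}^lg_j^{-1}\mu_0(P\circ g_j^{-1}),\qquad \Sigma(P):=\frac1l\sum_{j=1}^lg_j^{-1}\Sigma_0(P\circ g_j^{-1})(g_j^{-1})'.$$
Each term depends only on the coset, and right multiplication by an element of $G$ permutes the cosets. So $\mu$ and $\Sigma$ are $G$-equivariant. They inherit the other properties term by term. $\square$

**Remark.** If $2I\in G$, no single weakly continuous location functional resists all fractions $\alpha<1/2$. Such a functional would equal $x$ whenever $P(\{x\})>1/2$, and so would be discontinuous at $(\delta_0+\delta_v)/2$ for $v\ne0$.

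## 3. Limits of equivariant estimators

Location and scatter will be treated together by writing $T(X;b):=b'\mu(X)$ or $T(X;b):=b'\Sigma(X)b$. This is a form in $b$ of degree $r=1$ or $r=2$ respectively. Let $p:=d(d+1)/2$.

**Definition.** A function $T(X;b)$ of $X\in(\mathbb R^d)^n$ and $b\in\mathbb R^d$ *factors modulo* a subspace $K$ if $T(X+Y;b)=T(X;b)$ for all $X$, all $Y\in K^n$ and all $b\in K^\perp$.

If $T$ factors modulo two subspaces, it factors modulo their sum.

Let $\Delta_Y\phi(X):=\phi(X+Y)-\phi(X)$. A *difference of order $j$* of $\phi$ is a function $\Delta_{Y_1}\cdots\Delta_{Y_j}\phi$. By a classical theorem of Fréchet, a continuous function on a Euclidean space whose differences of order $j$ all vanish is a polynomial of degree less than $j$.

The next proof uses the finite difference method known from the Darmois–Skitovich theorem. The principle that compatibility with three dependent projections forces linearity also appears in aggregation theory [1] and universal algebra [8].

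**Lemma 5.** *Let $K_1,K_2,\dots$ be an infinite sequence of proper subspaces of a subspace $W\subset\mathbb R^d$, with $K_i+K_j=W$ for $i\ne j$. Let $r=1$ or $2$. Then there are an index $i$ and a nonzero $b\in W\cap K_i^\perp$ with the following property. For any $n$, let $T$ be a form of degree $r$ in its second argument, and suppose $T$ factors modulo every $K_j$. Then on $W^n$, all differences of $T(\cdot;b)$ of order $2$ vanish if $r=1$, and all those of order $p$ vanish if $r=2$.*

*Proof.* The spaces $R_j:=W\cap K_j^\perp$ are nonzero, and any two of them intersect in $\{0\}$.

Let $r=1$. Take a minimal finite subfamily of the $R_j$ whose sum is not direct. After renumbering it is $R_1,\dots,R_m$, where $m\ge3$, and there are $b_j\in R_j$ with $\sum_jb_j=0$ and $b_1\ne0$. By minimality, $R_1\cap(R_3+\dots+R_m)=\{0\}$. Taking orthogonal complements in $W$ gives
$$K_1+(K_3\cap\dots\cap K_m)=W=K_1+K_2.\tag{3}$$
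Let $\phi_j:=T(\cdot;b_j)$. Then $\sum_j\phi_j=0$, and $\phi_j$ is invariant under translation by $K_j^n$. If $Y\in K_2^n$ and $Z\in(K_3\cap\dots\cap K_m)^n$, then $\Delta_Y\Delta_Z$ annihilates $\phi_2,\dots,\phi_m$, and hence $\phi_1$. Adding elements of $K_1^n$ to $Y$ and $Z$ does not change $\Delta_Y\Delta_Z\phi_1$. So by (3) it vanishes for all $Y,Z\in W^n$. Take $b=b_1$.

Let $r=2$. Choose nonzero $b_j\in R_j$ for $j=1,\dots,p+1$. The symmetric matrices $b_jb_j'$ satisfy a relation $\sum_j\lambda_jb_jb_j'=0$, where after renumbering $\lambda_1\ne0$. Thus $\sum_j\lambda_j\phi_j=0$, with $\phi_j:=T(\cdot;b_j)$. It follows that $\Delta_{Y_2}\cdots\Delta_{Y_{p+1}}\phi_1=0$ when $Y_j\in K_j^n$ for each $j$. Since $K_1+K_j=W$, this holds for all $Y_j\in W^n$. Again take $b=b_1$. $\square$

In the following criterion the matrices $S_k$ need not belong to $G$. That freedom is what makes it apply to arbitrary groups.

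**Proposition 6.** *Let $\mathcal I$ be any index set. Suppose that $g_{ik}\in G$ and $S_k\in GL_d(\mathbb R)$ satisfy $g_{ik}S_k\to L_i$ as $k\to\infty$ for each $i\in\mathcal I$, and that $\bigcap_i\ker L_i=\{0\}$. If there are infinitely many different subspaces among the $\ker L_i$, then $G$ is rigid.*

*Proof.* Let $\mathcal K$ be the family of all sums of one or more of the kernels. Let $e$ be the largest dimension in which $\mathcal K$ has infinitely many members, and take a sequence of distinct members of dimension $e$. Their pairwise sums belong to $\mathcal K$ and have larger dimension, so they take only finitely many values. By Ramsey's theorem there is an infinite subsequence $K_1,K_2,\dots$ whose pairwise sums all equal one subspace $W$. Each $K_j$ is a proper subspace of $W$.

Fix $r=1$ or $2$ and take $b$ from Lemma 5. It is orthogonal to a member of $\mathcal K$, hence to $\ker L$ for some $L$ among the $L_i$. So $b=L'c$ for some $c$. Put $w:=b/|b|^2\in W$ and $v:=Lw$. Then $c'v=1$. These choices do not involve any estimator or sample size.

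Let $\mu$ (if $r=1$) or $\Sigma$ (if $r=2$) be a continuous $G$-equivariant estimator. Put $L_{ik}:=g_{ik}S_k$ and
$$\mu_k(X):=S_k^{-1}\mu(S_kX),\qquad\Sigma_k(X):=S_k^{-1}\Sigma(S_kX)(S_k^{-1})'.$$
By equivariance,
$$L_{ik}\mu_k(X)=\mu(L_{ik}X),\qquad L_{ik}\Sigma_k(X)L_{ik}'=\Sigma(L_{ik}X).\tag{4}$$
There is a finite $F\subset\mathcal I$ with $\bigcap_{i\in F}\ker L_i=\{0\}$. So for some $\varepsilon>0$ and all large $k$ we have $\sum_{i\in F}L_{ik}'L_{ik}\ge\varepsilon I$. Since $\Sigma_k(X)\in\mathcal N_d$, (4) gives
$$\varepsilon|\mu_k(X)|^2\le\sum_{i\in F}|\mu(L_{ik}X)|^2,\qquad\varepsilon\operatorname{tr}\Sigma_k(X)\le\sum_{i\in F}\operatorname{tr}\Sigma(L_{ik}X).$$
The right sides converge, so $\mu_k(X)$ and $\Sigma_k(X)$ are bounded in $k$ for each $X$. Take their limits along one free ultrafilter on the integers, and let $\widetilde T$ be the corresponding form. By (4) and continuity,
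$$\widetilde T(X;L_i'a)=T(L_iX;a)\qquad\text{for all }i,\ X,\text{ and }a\in\mathbb R^d.\tag{5}$$

The range of $L_i'$ is $(\ker L_i)^\perp$. So (5) shows that $\widetilde T$ factors modulo each $\ker L_i$, and therefore modulo each $K_j$. It also gives
$$\phi(t):=T(t_1v,\dots,t_nv;c)=\widetilde T(t_1w,\dots,t_nw;b).$$
The function $\phi$ is continuous, and Lemma 5 applies to its differences. If $r=2$, it is a polynomial of degree less than $p$, which proves (ii). If $r=1$, it is affine and symmetric, with $\phi(0)=0$ and $\phi(1,\dots,1)=c'v=1$. This proves (i). $\square$

To use (ii), the following will be needed.

**Lemma 7.** *Let $\phi$ be a weakly continuous real function on the laws on a subspace $U$, with $\phi(\delta_0)=0$. Suppose that for every $n$, $\phi(n^{-1}\sum_j\delta_{x_j})$ is a polynomial in $(x_1,\dots,x_n)\in U^n$ of degree at most $p$. Then $\phi\equiv0$.*

*Proof.* By continuity at $\delta_0$, there is an $\varepsilon\in(0,1)$ such that $|\phi(P)|\le1$ whenever $P(\{0\})\ge1-\varepsilon$. Let $n\ge p/\varepsilon$. If all but $p$ given sample points are set equal to 0, the polynomial is bounded, so it is constant and equal to 0. Each monomial involves at most $p$ of the points, so all coefficients vanish. Empirical measures with $n\ge p/\varepsilon$ are weakly dense, and the lemma follows. $\square$

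## 4. Groups that are not rigid

Rigidity and tameness do not depend on the choice of linear coordinates. A group having a rigid subgroup is rigid.

Rigidity also passes up from direct summands. Suppose $\mathbb R^d=V\oplus V^\dagger$ with both summands $G$-invariant, and let $\pi$ be the projection onto $V$ along $V^\dagger$. For samples in $V$, the estimators $\pi\mu$ and $\pi\Sigma\pi'$ are equivariant under the restriction of $G$ to $V$. So if that restriction is rigid, then $G$ is rigid.

The matrices $S_k$ for Proposition 6 will be chosen as follows. Given nonsingular $B_1,\dots,B_m$, let $S:=(\sum_jB_j'B_j)^{-1/2}$. Then
$$\sum_j(B_jS)'(B_jS)=I,\tag{6}$$
so each $B_jS$ has operator norm at most 1. Multiplying (6) on the right by $S^{-1}aS$ gives, for any matrix $a$,
$$S^{-1}aS=\sum_j(B_jS)'(B_jaS).\tag{7}$$

Consider the subgroups of finite index in $G$ that are defined within $G$ by polynomial equations in the matrix entries. By the Hilbert basis theorem there is a minimal one. In this section it is denoted by $G_0$.

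**Lemma 8.** *If $G$ is not rigid, then $\{ghg^{-1}:g\in G_0\}$ is bounded for each $h\in G_0$.*

*Proof.* Let $g_k$ be any sequence in $G_0$. It suffices to find a subsequence along which $g_khg_k^{-1}$ converges for every $h\in G_0$.

Let $\mathcal A$ be the linear span of $G_0$. It is an algebra, and has a basis $h_1,\dots,h_m$ in $G_0$. Define $S_k$ as above for $B_j=g_kh_j$. Along a subsequence, each $g_kh_jS_k$ converges. Then $g_kaS_k$ converges for every $a\in\mathcal A$. In particular $g_kS_k\to L$ for some $L$. By (7),
$$\rho(a):=\lim_kS_k^{-1}aS_k$$
exists for all $a\in\mathcal A$. The map $\rho$ is linear and multiplicative, with $\rho(I)=I$. For $h\in G_0$ we have
$$g_khS_k\to L\rho(h),\qquad\ker(L\rho(h))=\rho(h)^{-1}\ker L.$$
By (6), these kernels intersect in $\{0\}$. By Proposition 6, there are only finitely many of them.

The stabilizer $\{h\in G_0:\rho(h)\ker L\subset\ker L\}$ therefore has finite index in $G_0$. It is defined by linear equations, so it equals $G_0$ by minimality. Thus the kernels all coincide, and so they are all $\{0\}$. Hence $L$ is invertible, and
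$$g_khg_k^{-1}=(g_kS_k)(S_k^{-1}hS_k)(g_kS_k)^{-1}\to L\rho(h)L^{-1}.\qquad\square$$

Lemma 8 says nothing about abelian groups. The next lemma applies the same rescaling to the powers of one element.

**Lemma 9.** *If a subgroup $D$ of $GL_e(\mathbb R)$ satisfies* (D1) *and is not rigid, then it satisfies* (D2).

*Proof.* Suppose $a_k\in D$, $1/2\le\chi(a_k)\le2$ and $\|a_k\|\to\infty$.

*Claim:* there are $g_k\in D$ with $\|g_k\|\to\infty$ whose eigenvalues all converge to 1.

Put $D$ in block triangular form over $\mathbb C$ with irreducible diagonal blocks. Let $\tau(g)$ be the block diagonal part of $g$, so that $\tau$ is a homomorphism. In each diagonal block, the matrices coming from $g/\chi(g)$, $g\in D$, form an irreducible group $H$ whose eigenvalues have modulus 1. By Burnside's theorem, $H$ contains a basis $\{u_j\}$ of the full matrix algebra of the block. The numbers $\operatorname{tr}(uu_j)$ are linear coordinates for $u$ and are bounded for $u\in H$. So $H$ is bounded.

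Thus $\tau(a_k)$ and $\tau(a_k)^{-1}$ are bounded, and we may assume that $\tau(a_k)$ has an invertible limit. Choose $l(k)>k$ with $\|a_{l(k)}\|\ge k\|a_k\|$ and let $g_k:=a_{l(k)}a_k^{-1}$. Then $\|g_k\|\ge k$ and $\tau(g_k)\to I$, proving the Claim.

Now define $S_k$ for the matrices $B_j=g_k^j$, $j=0,\dots,e-1$. Along a subsequence, $g_k^jS_k\to L_j$ for these $j$. The characteristic polynomials of the $g_k$ converge to $(z-1)^e$. So by the Cayley–Hamilton theorem, the limits $L_j$ exist for all $j\ge0$. By (7), $S_k^{-1}g_kS_k$ converges to a matrix $U$. Its characteristic polynomial is $(z-1)^e$, so $U$ is unipotent. Also $L_j=L_0U^j$.

By (6), the kernels $U^{-j}\ker L_0$ intersect in $\{0\}$. By Proposition 6 they are finite in number, so $U^q$ preserves $\ker L_0$ for some $q\ge1$. Since $U$ is unipotent, $U=\exp(q^{-1}\log U^q)$ is a polynomial in $U^q$. So $U$ preserves $\ker L_0$, the kernels all coincide, and $L_0=\lim S_k$ is invertible. But then $g_k=S_k(S_k^{-1}g_kS_k)S_k^{-1}$ converges, contradicting the Claim. $\square$

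*Proof of Theorems 1 and 2.* Suppose $G$ is not rigid. For $g\in G_0$ and $s>0$, let $E_s(g)\subset\mathbb R^d$ be the real spectral subspace of $g$ for the eigenvalues of modulus $s$. By the Jordan form,
$$E_s(g)=\Big\{x:\ \limsup_{j\to\infty}|g^jx|^{1/j}\le s,\ \ \limsup_{j\to\infty}|g^{-j}x|^{1/j}\le1/s\Big\}.$$
For $h\in G_0$, Lemma 8 gives a constant $C$ with $|g^jhx|\le C|g^jx|$ for all $x$ and all $j\in\mathbb Z$. So each $E_s(g)$ is $G_0$-invariant.

Write $\mathbb R^d=V_1\oplus\dots\oplus V_m$ with the $V_i$ nonzero and $G_0$-invariant, and $m$ as large as possible. For each $g\in G_0$, the space $V_i$ is the direct sum over $s$ of the $G_0$-invariant spaces $V_i\cap E_s(g)$. Only one of these can be nonzero. Thus the restriction of $G_0$ to $V_i$ satisfies (D1). That restriction is not rigid, by the remarks at the start of this section. By Lemma 9 it is a dilation group. So $G$ is tame.

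If $G$ is tame, Proposition 4 gives (e). This implies (b) and (c), and also (d), with $n=3$ and $\alpha=1/3$.

If $G$ is rigid, take $v,c$ as in (i). Then $c'\mu(tv,0,\dots,0)=t/n$, so (d) fails. The laws $(1-n^{-1})\delta_0+n^{-1}\delta_{nv}$ converge weakly to $\delta_0$, but a functional as in (b) would have $c'\mu=1$ at each of them. So (b) fails. With $v,c$ as in (ii), Lemma 7 shows that a weakly continuous $G$-equivariant scatter functional has $c'\Sigma(P)c=0$ for all laws $P$ on the line $\mathbb Rv$, including the normal ones. So (c) fails, and hence (e) fails. In particular a rigid group is not tame. Both theorems follow. $\square$

## 5. Scale equivariance

Most estimators in use are equivariant under a common change of units in all coordinates. Say that $G$ *contains the scalings* if $tI\in G$ for all $t>0$.

**Definitions.** A *block structure* is a decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_m$ together with an inner product on each $V_i$. A *block similarity* is a linear automorphism that permutes the $V_i$ and maps each one onto its image by a similarity. The ratios may differ from block to block.

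Recall that a bounded group of matrices preserves some inner product.

**Proposition 10.** *A group $G$ containing the scalings is tame if and only if it consists of block similarities for some block structure.*

*Proof.* For "if", let $G_0$ be the subgroup that maps each block to itself.

Conversely, let $G_0$ and the $V_i$ be as in the definition of tameness, with $\chi_i$ the modulus on $V_i$. Passing to a smaller subgroup, we can take $G_0$ normal in $G$. It contains the scalings, since they form a divisible group. Merge those blocks that have the same $\chi_i$. Then the $V_i$ are exactly the nonzero spaces of the form $\bigcap_{g\in G_0}E_{s(g)}(g)$, for positive functions $s(\cdot)$ on $G_0$. So by normality $G$ permutes them.

For $g\in G_0$, the matrix $g/\chi_i(g)$ is in $G_0$ and has $\chi_i=1$. By (D2), these matrices are uniformly bounded on $V_i$. The stabilizer of $V_i$ in $G$ is a finite union of cosets of $G_0$. So its restrictions to $V_i$, normalized to have determinant $\pm1$, form a bounded group and preserve an inner product. Choose such an inner product for one block in each $G$-orbit, and carry it to the other blocks of that orbit by elements of $G$. Then every element of $G$ is a block similarity. $\square$

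For irreducible groups, rigidity extends from one line to all samples. The case $G=GL_d(\mathbb R)$ of the next theorem is given by [5, Theorems 4(a) and 5(b)].

**Theorem 11.** *Let $G$ contain the scalings, act irreducibly on $\mathbb R^d$, and not be tame. Then*

(a) *for each $n$, the sample mean is the only continuous $G$-equivariant location estimator;*

(b) *the only weakly continuous $G$-equivariant scatter functional is $0$.*

*Proof.* Let $T$ be the form associated with the given estimator or functional. Let $\mathcal K$ be the family of subspaces modulo which $T$ factors, for the given $n$ in (a) and for all $n$ in (b). It contains $\{0\}$ and is closed under sums. It is $G$-invariant because $T(gX;b)=T(X;g'b)$ for $g\in G$. Let $K$ be a member of $\mathcal K$ of largest dimension less than $d$.

*Claim:* the $G$-orbit of $K$ is infinite.

Suppose it is finite. Let $G_1$ be the subgroup fixing each member of the orbit. It has finite index and contains the scalings. For $b\in K^\perp$, the function $T(X;b)$ depends only on the image of $X$ in $(\mathbb R^d/K)^n$, and does so continuously.

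Suppose the condition numbers of the maps induced by $G_1$ on $\mathbb R^d/K$ were unbounded. Using the scalings, we could find a sequence of such maps converging to a singular map $L\ne0$. By continuity, $T(LX;b)=T(X;L'b)$ on the quotient, where $L'$ is the adjoint acting on $K^\perp$. Then $T$ would factor modulo the preimage of $\ker L$ in $\mathbb R^d$, contrary to the choice of $K$. So the condition numbers are bounded, and $G_1$ acts on $\mathbb R^d/K$ by similarities for some inner product. The same holds for each $\mathbb R^d/gK$.

By irreducibility, $\bigcap_ggK=\{0\}$. Thus as a $G_1$-module, $\mathbb R^d$ embeds in a finite direct sum of irreducible modules on which $G_1$ acts by similarities. It is therefore itself such a sum. Then $G$ is tame, a contradiction, and the Claim is proved.

By the choice of $K$, any two distinct members of its orbit have sum $\mathbb R^d$. So Lemma 5 applies to $T$ with $W=\mathbb R^d$ and yields a vector $b\ne0$.

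In case (a), $b'\mu(X)$ is affine and symmetric in the sample points, and equals $b'x$ at $(x,\dots,x)$. Hence $b'\mu(X)\equiv b'\overline X$. In case (b), Lemma 7 gives $b'\Sigma(P)b=0$, and so $\Sigma(P)b=0$, for all $P$. In each case, the vectors $b$ with the stated property form a nonzero subspace invariant under the transposes of the elements of $G$. By irreducibility this subspace is $\mathbb R^d$. $\square$

**Examples.** Theorem 11 applies to the group $x\mapsto AxB'$ used for matrix-valued observations with more than one entry, and to $GL_m(\mathbb C)$ acting on $\mathbb R^{2m}$ for $m\ge2$. It also applies to the positive multiples of $SL_d(\mathbb Z)$ for $d\ge2$, of a symplectic group, or of a Lorentz group in dimension at least 3.

The scalings cannot be omitted. Let $C$ be the adjugate of the sample covariance matrix and $y_j:=x_j-\overline X$. Then $\overline X+\sum_j(y_j'Cy_j)y_j$ is a continuous $SL_d(\mathbb R)$-equivariant estimator, which for $n\ge d+2$ is not the mean.

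Lastly, nonlinear transformations will be allowed. Given a block structure and an odd $n$, the *block median* is obtained by taking the spatial median of the sample components in each $V_i$. The spatial median minimizes the sum of the distances to the points. For odd $n$ it is unique, and hence continuous. Its breakdown point is $(n+1)/(2n)$ [12]. One block gives the usual spatial median, and $d$ blocks give the coordinatewise median.

A *symmetry* of an estimator $\mu$ is a $C^1$ diffeomorphism $f$ of $\mathbb R^d$ such that $\mu(f(x_1),\dots,f(x_n))\equiv f(\mu(x_1,\dots,x_n))$.

**Theorem 12.** *Let $\mu$ be a continuous location estimator, for any sample size, which is equivariant under translations and scalings and resists one outlier. Then there is a block structure such that every symmetry of $\mu$ has the form*
$$f(y_1+\dots+y_m)=f_1(y_1)+\dots+f_m(y_m),\qquad y_i\in V_i.$$
*Here $f_i$ is a diffeomorphism of $V_i$ onto $V_{\sigma(i)}$ for a permutation $\sigma$, and $f_i$ is an affine similarity whenever $\dim V_i\ge2$. Thus every symmetry of $\mu$ is a symmetry of the corresponding block median, for each odd sample size.*

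*Proof.* Let $G$ be the group of all linear symmetries of $\mu$. By Theorem 1 and Proposition 10, it consists of block similarities for some block structure.

Let $f$ be a symmetry and $a\in\mathbb R^d$. For $t>0$, the map $x\mapsto(f(a+tx)-f(a))/t$ is also a symmetry. Letting $t\downarrow0$ and using the continuity of $\mu$ shows that the derivative $Df(a)$ is in $G$. The permutation $\sigma$ of the blocks induced by $Df(a)$ is constant, since $Df$ is continuous and $\mathbb R^d$ is connected. So the $V_{\sigma(i)}$ component of $f$ depends only on $y_i$. This gives the displayed form, with $Df_i$ a similarity at every point.

If $\dim V_i=2$, then $f_i$ is a holomorphic or antiholomorphic bijection of the plane, so it is affine. If $\dim V_i\ge3$, then by Liouville's theorem, valid for $C^1$ conformal maps [10], $f_i$ is a Möbius transformation. Being defined on all of $V_i$, it is an affine similarity. If $\dim V_i=1$, then $f_i$ is strictly monotone, and so commutes with the median of an odd number of points. The last assertion follows. $\square$
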